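# Near-Optimal Dropping Policies and the Cost of Infrequent Monitoring in Queues with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time M/M/1 queue with a common hard deadline $D$, in which packets may be dropped from the head only just after an arrival. The arrival and service probabilities satisfy $\lambda+\mu<1$. The loss of a policy is the gap between $\min(\lambda,\mu)$ and its rate of on-time services. For every $D$, we give a polynomial-time randomized policy whose loss is at most twice the optimum. For fixed $\lambda,\mu$ and $D\to\infty$, we find the order of the optimal loss and give polynomial-time policies that attain the optimum up to a factor $1+o(1)$. In overload the optimal loss is $\Theta(D^{(1-s)/2}e^{-\gamma D})$, where $s$ and $\gamma$ come from one scalar equation. This is exponentially larger than the loss under constant monitoring. Without overload, infrequent monitoring costs at most a constant factor.

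## I. Introduction

In a real-time queue, a packet is useful only if it is served by its deadline. The Earliest Deadline First (EDF) policy is optimal in standard models of such queues [2], and the loss caused by deadlines has been analyzed exactly [3] and in heavy traffic [4]. These results rely on removing packets at the moment they expire.

Farahvash and Tang [1] asked what to do when the controller can act only after arrivals. The server may then waste time on expired packets, so it can pay to drop packets early. They found the optimal policy for $D=2,3$. Their Markov decision process has exponentially many states in $D$, so for general deadlines they proposed a heuristic, AB-$n$, and tested it by simulation. Early dropping has also been analyzed for a queue with one waiting position [5].

This leaves two questions. Can a provably good policy be computed for a general deadline? How much is lost by monitoring infrequently? We answer both in the model of [1].

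First, we give a policy whose loss is within a factor two of the optimum for every deadline (Theorem 1). Second, for fixed $\lambda+\mu<1$ and $D\to\infty$, we give an asymptotically optimal policy at every load (Theorems 2–4). With $\theta=-\log(1-|\lambda-\mu|)$, the optimal losses are as follows.

| Load | Constant monitoring | Monitoring at arrivals |
|---|---|---|
| $\lambda<\mu$ | $\Theta(e^{-\theta D})$ | $\Theta(e^{-\theta D})$ |
| $\lambda=\mu$ | $(1+o(1))/D$ | $(1+o(1))/D$ |
| $\lambda>\mu$ | $O(e^{-\theta D})$ | $\Theta(D^{(1-s)/2}e^{-\gamma D})$, with $0<\gamma<\theta$ |

The overloaded case is the main result. There, one number computed from the packet ages, compared with an explicit constant, suffices for asymptotic optimality.

Section II gives the model and Section III reviews earlier work. Section IV assigns a price to each drop, and Section V uses it to prove the factor two. Sections VI and VII treat long deadlines. Section VIII compares with earlier policies, and Section IX concludes. Three estimates are proved in Appendix A.

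## II. Problem Formulation

We use the model of [1].

- Slots are independent. Each is an *arrival* with probability $\lambda>0$, a *service* with probability $\mu>0$, or *empty* with probability $\nu=1-\lambda-\mu>0$. We write $\rho=\lambda/\mu$.
- A service slot removes the head packet, if there is one. The service is *on time* if the packet's age is at most $D$, and *late* otherwise.
- After an arrival, the policy may drop any number of packets from the head. It may randomize and use the whole past.

The queue starts empty, and $Q_t$ is its length at the end of slot $t$. A waiting packet has *slack* $D$ minus its age, and is *expired* if its slack is at most zero. We write $N_A(u,t]$ and $N_S(u,t]$ for the numbers of arrival and service slots in $(u,t]$.

**Definition.** The *loss* of a policy $\pi$ is $\ell(\pi)=\limsup_{T}\ell_T(\pi)$, where
$$\ell_T(\pi)=\min(\lambda,\mu)-\tfrac1T\,\mathbf E[\text{on-time services in slots }1,\dots,T].$$
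The optimal loss is $\ell^*=\inf_\pi\ell(\pi)$.

The fraction of packets that meet their deadline is $(\min(\lambda,\mu)-\ell)/\lambda$, so minimizing $\ell$ is the problem of [1]. The rate of lost packets is $\ell+(\lambda-\mu)^+$, so a multiplicative guarantee for $\ell$ also holds for that rate.

At an arrival, let $\omega=(A_0,A_1,\dots)$, with $0=A_0<A_1<\cdots$, list the ages of all arrivals so far. We include independent fictitious arrivals before time 1, which never join the queue. The gaps in $\omega$ are then i.i.d. geometric. A queue of length $n$ consists of the packets with ages $A_0,\dots,A_{n-1}$. Let $N=\#\{m:A_m<D\}$.

## III. Previous Results

### A. Dropping policies

Three policies are compared in [1]. We take all of them to drop expired packets at arrivals.

- *Infrequent EDF* drops nothing else.
- The *Drop Positive Gain Policy* (DPGP) [6] drops the head while this raises the expected number of on-time services among the present packets, assuming no later drops.
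- *AB-$n$* drops the head while this raises the best expected number of on-time services among the first $n$ packets. It treats future arrivals only as opportunities to drop.

AB-2 is optimal for $D=2$ [1]. We know of no earlier guarantee relative to the optimum for general $D$.

### B. Methods that we borrow

Section V adapts the marginal cost accounting and cost balancing of Levi, Pál, Roundy and Shmoys [7] from inventory control; see also [8]. The idea that a deletion in overload is harmless unless it later idles the server appears in [9]. Section VI uses Cramér's change of measure. It also expresses a stopping threshold through ladder epochs, in the manner of [10].

## IV. The Price of a Drop

Charge the *price* $\min(1,\rho^{-j})$ for a drop from a queue of length $j$. This is the probability that an uncontrolled queue of length $j$ ever empties. Going from length $n$ to length $q$ then costs $h(q)-h(n)$, where
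$$h(n)=\sum_{j>n}\rho^{-j}\quad(\rho>1),\qquad h(n)=-n\quad(\rho\le1).$$

Let $\varphi(k,x)$ be the probability that the $k$th service slot from now comes before the next arrival and more than $x$ slots from now. Set $\varphi(k,x)=0$ for $k\le0$. If $q$ packets are kept, the expected number of late services before the next arrival is the *risk*
$$L_q=L_q(\omega)=\sum_{m=0}^{q-1}\varphi(q-m,\,D-A_m).\tag{1}$$
It is nondecreasing in $q$, because in a longer queue each service meets an older packet.

For $k,x\ge1$ we have
$$\varphi(k,x)=\nu\varphi(k,x-1)+\mu\varphi(k-1,x-1),\qquad \varphi(k,0)=\Big(\frac{\mu}{\lambda+\mu}\Big)^k.$$
After $O(D^2)$ preprocessing, each $L_q$ therefore takes $O(q)$ arithmetic operations.

For a quantity $Z$ defined at arrivals, let $\langle Z\rangle$ be $1/T$ times its expected sum over the arrivals up to time $T$. Let $p_j=\frac1T\sum_{t<T}\mathbf P(Q_t=j)$. Throughout, we omit terms that vanish as $T\to\infty$ with $D$ fixed.

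**Lemma 1.** *Let $n$ and $q$ be the queue lengths before and after the drops at an arrival. For every policy,*
$$\ell_T=\langle h(q)-h(n)+L_q\rangle .\tag{2}$$
*If $\lambda\ge\mu$, then also*
$$\ell_T=\mu p_0+\langle L_q\rangle,\qquad p_j\le\rho^jp_0 .\tag{3}$$

*Proof.* The rate of late services is $\langle L_q\rangle$. Every service slot is on time, late or unused, which gives the identity in (3). Services from level $j+1$ are no more numerous than arrivals at level $j$. Hence $\mu p_{j+1}\le\lambda p_j$.

If $\rho>1$, the expected change of $h(Q)$ in a slot, before drops, is $-\mu\mathbf 1\{Q=0\}$. Since $h$ is bounded, $\mu p_0=\langle h(q)-h(n)\rangle$, and (2) follows.

If $\rho\le1$, each packet is on time, late, dropped or still waiting. Comparison with the queue without drops gives $\mathbf EQ_T=o(T)$, and (2) follows again. ∎

**Remark.** The same accounting applies under constant monitoring, with the rate of late services in place of $\langle L_q\rangle$. There EDF has no late services. For $\rho>1$, its expected price per packet is at most $\mathbf E\rho^{-1-N_A(0,D]}$. Its loss is therefore at most $\mu e^{-\theta D}$.

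## V. A Policy for Every Deadline

**Balancing policy.** At each arrival:

1. Drop the expired packets, and let $n$ packets remain.
2. Extend $h$ and $L$ linearly between integers. Find $\bar q\in[0,n]$ with $h(\bar q)-h(n)=L_{\bar q}$.
3. Keep $\lfloor\bar q\rfloor$ or $\lceil\bar q\rceil$ packets, at random with mean $\bar q$.

The point $\bar q$ exists because $h(q)-h(n)$ decreases to zero while $L_q$ increases from zero. Since $n\le D$, bisection finds it in $O(D\log(D+1))$ operations.

**Theorem 1.** *For all $\lambda,\mu$ as in Section II and all $D\ge1$, the balancing policy has loss at most $2\ell^*$.*

*Proof.* Fix a policy $\pi$. We may assume that it drops expired packets at arrivals. To see this, let $\pi'$ simulate $\pi$ and drop the packets that are expired or absent from the queue of $\pi$. Its queue is always contained in that of $\pi$. A packet that $\pi$ serves on time is never dropped by $\pi'$, so $\pi'$ serves it no later.

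Run $\pi$ and the balancing policy $B$ on the same slots, with independent randomization. Put
$$\Phi=\big(h(Q^\pi)-h(Q^B)\big)^+ .$$
Arrivals and services preserve the weak order of the two queue lengths. Before drops, $\Phi$ stays zero if $Q^\pi\ge Q^B$. Otherwise its expected change is $-\mu\mathbf 1\{Q^\pi=0\}\le0$.

At an arrival, let $\pi$ act first and keep $q^\pi\le N$ packets. This raises $\Phi$ by at most the price that $\pi$ pays. If step 1 of $B$ drops anything, it ends at length $N\ge q^\pi$, so it lowers $\Phi$ by exactly its price. In step 3, the expected price and the expected risk of $B$ both equal $L_{\bar q}$. There are two cases.

- If $q^\pi\ge\bar q$, their sum is at most $2L_{q^\pi}$.
- If $q^\pi<\bar q$, then $q^\pi\le\lfloor\bar q\rfloor$. So $\Phi$ falls by exactly the price paid, and the sum is twice the expected fall.

In both cases, the expected cost of $B$ in (2), plus twice the expected change of $\Phi$, is at most twice the cost of $\pi$. Now sum over time, using $\Phi\ge0$ and $\Phi=0$ initially. ∎

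**Remark.** Latency-based utilities are proposed as future work in [1]. Suppose a served packet earns a utility in $[0,1]$ that is nonincreasing in its delay, and define the loss through the utility rate. Let $L_q$ be the expected utility shortfall of the services before the next arrival, and omit step 1. The same proof gives the factor two.

## VI. Long Deadlines in Overload

Fix $\lambda>\mu$ and let $D$ be large. Positive constants $c,C$ depend only on $\lambda,\mu$ and may change from line to line.

### A. The exponent and the policy

For $s\in(0,1)$, put $w=\rho^{1-1/s}$ and $\beta=\nu+\mu w$. Note that $\lambda w^s=\mu\rho^s$. We choose $s$ and $\gamma$ so that
$$\big(\nu+\mu\rho^{1-1/s}\big)^s=1-\lambda+\mu\rho^s=e^{-\gamma}.\tag{4}$$
Write
$$r=\log\rho,\quad a=-\log w,\quad b=-\log\beta,\quad \hat\mu=\mu w/\beta,\quad \hat\lambda=\lambda w^s/\beta^s .$$
Thus $r+a=r/s$ and $\gamma=sb$.

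Equation (4) has exactly one solution. Indeed, the function $s\mapsto sb$ starts at $0$ and has derivative $d=b-r\hat\mu/s$. By Jensen's inequality,
$$(1-\mu)/\beta=1-\hat\mu+\hat\mu e^{r/s}\ge e^{r\hat\mu/s},$$
so $d\ge-\log(1-\mu)>0$. Meanwhile $-\log(1-\lambda+\mu\rho^s)$ decreases from $\theta$ to $0$. This also shows that $0<\gamma<\theta$.

Let $\tau$ be the time to the next arrival, and let $S$ be the number of service slots before it. Let $\tilde{\mathbf P}$ be the law with $\lambda$ and $\mu$ exchanged. For functions of $(\tau,S)$, we have $\tilde{\mathbf E}[Z]=\mathbf E[\rho^{S-1}Z]$. Put
$$J=r+b\tau-(r/s)S,$$
and let $J_i$ be the random walk from $0$ whose steps have the law of $J$ under $\tilde{\mathbf P}$. Define
$$\kappa=\frac1{1-w}\exp\Big(-\sum_{i\ge1}\frac1i\,\tilde{\mathbf E}\min(1,e^{J_i})\Big).\tag{5}$$
This constant does not depend on $D$. We show in part E that it is positive.

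**Risk-threshold policy (RT).** At each arrival, drop the head while the current length $n$ satisfies $\rho^nL_n>\kappa$.

**Theorem 2.** *Fix $\lambda>\mu$ with $\lambda+\mu<1$, and let $B_D=D^{(1-s)/2}e^{-\gamma D}$. For all large $D$,*
$$cB_D\le\ell^*\le CB_D,\qquad \ell(\mathrm{RT})\le(1+CD^{-1/6})\,\ell^* .$$

The loss comes from long stretches of unusually sparse arrivals. After such a stretch, the controller holds a group of old packets and few young ones. Keeping the old packets risks late services during a gap in monitoring, and dropping them risks an idle server. Equation (4) balances the rarity of the stretch against these two dangers.

Parts B–E prove the theorem.

### B. Estimates of the risk

Let $Y_j=\rho^jL_j$. This increases from $Y_0=0$ to infinity. With $n^*=\max\{j:Y_j\le\kappa\}$, RT keeps $\min(n,n^*)$ packets.

A *triple* $(m,y,k)$, with $m\ge0$, $0\le y<D$ and $k\ge1$, describes a packet of age $y$ in position $k$ with $m$ packets behind it. For a triple, put
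$$x=D-y,\quad \xi=m-\hat\lambda y,\quad\eta=k-\hat\mu x,\quad X=rm+(r/s)k-bx .$$
With $y_0=dD/(r\hat\lambda+d)$, this gives
$$X=r\xi+(r/s)\eta+(r\hat\lambda+d)(y-y_0).\tag{6}$$
The ratio $y_0/D$ is a constant in $(0,1)$. Call the triple *central* if $|y-y_0|\le D^{0.6}$ and $|\eta|\le D^{0.6}$.

Define
$$g(k,x)=w^k\beta^{-x}\varphi(k,x),\qquad \bar g(k,x)=C_0(x^++1)^{-1/2}e^{-|k-\hat\mu x|/\sqrt D}.$$
For $j\le N$, equation (1) becomes
$$Y_j=\sum e^Xg(k,x),\quad\text{summed over the triples }(m,A_m,j-m),\ 0\le m<j.\tag{7}$$

**Lemma 2.** *For a suitable constant $C_0$, we have $g(k,x)\le\bar g(k,x)$ for all integers $k$ and $x\le D$. Uniformly over central triples and $0\le i,u\le\log^2D$,*
$$g(k,x)\ge c\,\mathbf P(\mathrm{Bin}(x,\hat\mu)=k-1),\qquad \frac{g(k-i,x-u)}{g(k,x)}=1+O(D^{-0.4}\log^2D).$$

**Lemma 3.** *For $e^{-\sqrt D}\le z\le1$,*
$$\sum_{(m,y,k)}\mathbf P(A_m=y)\,\rho^{-m-k}\min\big(1,e^X\bar g(k,x)/z\big)\le Cz^{-s}B_D .$$
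*The noncentral triples contribute at most $Cz^{-s}e^{-cD^{0.1}}B_D$.*

Both lemmas are proved in Appendix A.

### C. The upper bound

Since $N=1+\mathrm{Bin}(D-1,\lambda)$, we have $\mathbf Eh(N)\le Ce^{-\theta D}$. For $j\le N$, (7) gives
$$\mathbf 1\{Y_j\ge z\}\le\sum\min(1,e^X\bar g/z).$$
Hence Lemma 3 yields
$$\sum_{j\ge1}\rho^{-j}\mathbf P(Y_j\ge z)\le Cz^{-s}B_D\qquad(e^{-\sqrt D}\le z\le1).\tag{8}$$
Taking $z=\min(1,\kappa)$ shows that $\mathbf Eh(n^*)\le CB_D$. At each arrival, the cost of RT in (2) is at most $h(n^*)+\kappa\rho^{-n^*}$. Thus $\ell^*\le\ell(\mathrm{RT})\le CB_D$.

### D. The lower bound

Fix any policy. At time $t$, let
$$R_y=by-aN_A(t-y,t],\qquad U_t=\max_{0\le y\le t}R_y .$$
Then $U_t=(U_{t-1}+b-a\mathbf 1\{\text{arrival at }t\})^+$. Put
$$M_0=D^{-s/2}e^{-\gamma D},\qquad M_t=M_0e^{sU_t},\qquad P_t=\rho^{-Q_t}.$$
We charge $M_t$ to idleness when $M_t<P_t$, and to late services otherwise.

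*Step 1: short queues.* We claim that
$$\frac1T\sum_{t<T}\mathbf E[M_t;\,M_t<P_t]\le C\ell_T .\tag{9}$$
Let $f=\min(P,\sqrt{PM})\in[0,1]$, and split each slot into four moves.

1. Multiply $P$ by $\rho^{-1}$, $\rho$ or $1$ for an arrival, service or empty slot. Multiply $M$ by $w^s\beta^{-s}$ for an arrival, and by $\beta^{-s}$ otherwise. Both factors have mean one, the second by (4), and they differ on empty slots. By Cauchy–Schwarz, their geometric mean has expectation $\zeta<1$. So $f$ falls in expectation by at least $(1-\zeta)M\mathbf 1\{M<P\}$.
2. Undo the change in $P$ if the service slot was unused. This does not raise $f$.
3. Apply the drops. They raise $f$ by at most the increase in $P$, which is $\rho-1$ times their price.
4. If $M<M_0$, raise it to $M_0$. It was at least $w^sM_0$. So $f$ changes only if $P_t>w^sM_0$, and then by at most $\sqrt{P_tM_0}$.

By (2), move 3 adds at most $C\ell_T$ per slot on average. By (3), move 4 adds at most
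$$\sum_{j\ge0:\ \rho^{-j}>w^sM_0}p_0\,\rho^{j/2}\sqrt{M_0}\le Cp_0\le C\ell_T .$$
Since $f$ is bounded, (9) follows.

*Step 2: sparse stretches.* Let $t\ge D$ and $|y-y_0|\le\sqrt D$. Let $G_{t,y}$ be the event that:

- (i) slot $t$ is an arrival, and $R_i<R_y$ for $0\le i<y$;
- (ii) $|N_A(t-y,t]-\hat\lambda y|\le K\sqrt D$;
- (iii) $R_i\le R_y$ for $y<i\le t$.

These events are disjoint in $y$. Let $G_t$ be their union.

On the last $y$ slots, $e^{sR_y}$ is the likelihood ratio of the law $\hat{\mathbf P}$ with arrival probability $\hat\lambda$. Thus $R$ has positive drift under $\hat{\mathbf P}$ and negative drift under $\mathbf P$. Also,
$$\mathbf E[e^{sU_t};G_{t,y}]=\hat{\mathbf P}(\text{i and ii})\,\mathbf P(\text{iii}).$$
Negative drift gives $\mathbf P(\text{iii})\ge c$.

Read in chronological order, (i) says that a walk stays positive for $y$ steps and that its last step is an arrival. With probability bounded below under $\hat{\mathbf P}$, the walk stays positive for $y-1$ steps and then exceeds $a$. Hence $\hat{\mathbf P}(\text{i})\ge c$. By Chebyshev's inequality, a large constant $K$ gives $\hat{\mathbf P}(\text{i and ii})\ge c/2$. Summing over $y$,
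$$\mathbf E[M_t;G_t]\ge c\sqrt D\,M_0=cB_D .\tag{10}$$

*Step 3: long queues.* Suppose that $G_{t,y}$ holds and $M_t\ge P_t$. Let $n$ be the least integer with $\rho^{-n}\le M_t$, so that $n\le Q_t$. Let $m=N_A(t-y,t]$ and $k=n-m$. For these values,
$$X-\tfrac12\log D=\tfrac1s\log(\rho^nM_t)\in[0,r/s).$$
By (6), $\eta=O(\sqrt D)$. In particular $k\ge1$ and $(m,y,k)$ is central. Lemma 2 and the de Moivre–Laplace local limit theorem give $g(k,x)\ge cD^{-1/2}$. Since $A_m\ge y$,
$$L_{Q_t}\ge L_n\ge\varphi(k,D-y)=\rho^{-n}e^Xg(k,x)\ge cM_t .$$

By (3), the time average of $\mathbf E[M_t;G_t,M_t\ge P_t]$ is therefore at most $C\ell_T$. Together with (9) and (10), this gives $\ell^*\ge cB_D$.

### E. Asymptotic optimality

We construct an approximate solution of the Bellman equation from a one-dimensional stopping problem.

*Step 1: the stopping problem.* By (4),
$$\tilde{\mathbf E}e^{sJ}=w^s\,\mathbf E\beta^{-s\tau}=\frac{\lambda w^s}{\beta^s-(1-\lambda)}=1 .$$
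Fix $\sigma=12s/13$. Strict convexity gives $\zeta_\sigma=\tilde{\mathbf E}e^{\sigma J}<1$. Hence $J_i\to-\infty$, the series in (5) converges, and $\kappa>0$.

Consider the equations
$$\Psi(v)=(1-w)v+\tilde{\mathbf E}\,\psi(ve^J),\qquad\psi=\min(1,\Psi).\tag{11}$$
Iterate them from $\psi=0$. The iterates increase. By induction, each is concave, nondecreasing and at most $v^\sigma/(1-\zeta_\sigma)$. Their limit $\psi$ has the same properties and solves (11). The function $\Psi$ is continuous and strictly increasing, so $\Psi(v_*)=1$ has a unique root.

Let $i_+=\min\{i:J_i>0\}$. Iterating (11) from $v_*$ up to time $i_+$ gives
$$1=(1-w)v_*\,\tilde{\mathbf E}\sum_{0\le i<i_+}e^{J_i}+\tilde{\mathbf P}(i_+<\infty).$$
The Spitzer–Baxter identities [11, XII.7 and XVIII.3] state that
$$\tilde{\mathbf E}\sum_{0\le i<i_+}e^{J_i}=\exp\sum_{i\ge1}\frac{\tilde{\mathbf E}[e^{J_i};J_i\le0]}i,\qquad \tilde{\mathbf P}(i_+=\infty)=\exp\Big(-\sum_{i\ge1}\frac{\tilde{\mathbf P}(J_i>0)}i\Big).$$
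Therefore $v_*=\kappa$.

*Step 2: comparison with the queue.* Let $\omega'=(0,A_0+\tau,A_1+\tau,\dots)$ be the ages at the next arrival. Given $\omega$, define
$$\Gamma_j=\rho^j(L_j-L_{j-1})+\tilde{\mathbf E}\big[\psi(Y_{j-S+1}(\omega'));\,S<j\big].$$
Call $j\ge1$ *regular* if $j\le N$ and every noncentral triple in (7) has $e^X\bar g<z_0$, where $z_0=e^{-\log^3D}$. The next lemma is proved in Appendix A.

**Lemma 4.** *We have $\sum_j\rho^{-j}\mathbf P(j\text{ is irregular})\le CB_D/D$. For regular $j$,*
$$|\Gamma_j-\Psi(Y_j)|\le D^{-1/3}\Psi(Y_j)+D^{-2}.$$

*Step 3: verification.* Define
$$V(\omega,n)=-\sum_{j>n}\rho^{-j}\psi(Y_j),\qquad H(n)=h(n)+V(\omega,n),$$
$$W(q)=h(q)+L_q+\mathbf E\big[V(\omega',(q-S)^++1)\mid\omega\big].$$
Taking differences gives
$$H(j)-H(j-1)=\rho^{-j}(\psi(Y_j)-1),\qquad W(j)-W(j-1)=\rho^{-j}(\Gamma_j-1).\tag{12}$$
The function $H$ is nonincreasing and vanishes on $[n^*,\infty)$.

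The queue length at the next arrival is $(q-S)^++1$, and $V$ is bounded. Telescoping $V$ in (2) therefore gives, for every policy,
$$\ell_T=\langle W(q)-H(n)\rangle\ge\langle W(q)-H(q)\rangle .\tag{13}$$
Equality holds for RT.

Put
$$\mathcal E(q)=C\sum_{j\text{ irregular}}\rho^{-j}+\sum_{j>\min(q,n^*)}\rho^{-j}\big(D^{-1/3}\psi(Y_j)+D^{-2}\big).$$
For $j\le n^*$ we have $\psi(Y_j)=\Psi(Y_j)$ and $0\le\Gamma_j\le\kappa+1$. So (12) and Lemma 4 give
$$|W(q)-H(q)-W(n^*)|\le\mathcal E(q)\qquad(q\le n^*).$$
For $j>n^*$ we have $\psi(Y_j)=1$ and $\Gamma_j\ge0$. If such a $j$ is regular, then $\Gamma_j\ge1-D^{-1/3}-D^{-2}$. Hence
$$W(q)-H(q)-W(n^*)\ge-\mathcal E(q)\qquad(q>n^*).$$
The average $\langle W(n^*)\rangle$ does not depend on the policy. By (13), for every $\pi$,
$$\ell_T(\mathrm{RT})-\ell_T(\pi)\le\langle\mathcal E(q)\rangle_{\mathrm{RT}}+\langle\mathcal E(q)\rangle_\pi .\tag{14}$$

It remains to bound $\langle\mathcal E(q)\rangle$. Let $z=D^{-2/\sigma}$. If $Y_j<z$, then $\psi(Y_j)\le CD^{-2}$. For the other terms, use $\psi(v)\le C\min(1,v)^\sigma$ and apply (8) at the levels $z,2z,4z,\dots\le1$. This gives
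$$\mathbf E\sum_j\rho^{-j}\psi(Y_j)\mathbf 1\{Y_j\ge z\}\le Cz^{\sigma-s}B_D=CD^{1/6}B_D .$$
By (3), $\langle h(q)\rangle\le CD\ell_T+C\rho^{-D}$, and $\rho^{-D}\le e^{-\theta D}$. Using also $\mathbf Eh(n^*)\le CB_D$ and Lemma 4, we obtain
$$\langle\mathcal E(q)\rangle\le CD^{-1/6}B_D+CD^{-1}\ell_T$$
for every policy. Insert this in (14), let $T\to\infty$, and use $B_D\le C\ell^*$. This completes the proof of Theorem 2. ∎

## VII. Long Deadlines without Overload

### A. The case $\lambda<\mu$

Here the idea behind AB-$n$ is asymptotically right, provided that it is applied to the whole queue. A *cycle* starts whenever an arrival finds the queue empty. Let $D'=D-\lceil\sqrt D\rceil$.

**Batch policy.** In each cycle, wait for the first arrival at which the head has age at least $D'$. Call the packets then present the *batch*. Drop batch packets so as to minimize the expected number of them that are dropped or late. Drop no other packets.

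The batch has at most $D'+1$ packets. Its optimal control is a dynamic program with $O(D^2)$ states, indexed by the elapsed time and the number of batch packets left.

**Theorem 3.** *Fix $\lambda<\mu$ with $\lambda+\mu<1$. As $D\to\infty$, we have $\ell^*=\Theta(e^{-\theta D})$, and the batch policy has loss $(1+o(1))\ell^*$. The optimal loss under constant monitoring is also $\Theta(e^{-\theta D})$.*

*Proof.* Consider the stationary queue without drops, and tag an arrival at time $0$. Its position $k$ satisfies $\mathbf P(k>j)=\rho^j$. It is late with probability $\mathbf E\rho^{N_S(0,D]}=e^{-\theta D}$. This proves the upper bound on $\ell^*$.

Given that the packet is late, the slots remain independent. Slots $1,\dots,D$ have arrival probability $\lambda e^\theta<\mu$, and later slots keep their law. The excess $O=k-N_S(0,D]$ is independent of the slots, with $\mathbf P(O>j)=\rho^j$. A packet arriving at $t>0$ in the same cycle is late exactly when
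$$O+N_A(0,t]>N_S(D,D+t].\tag{15}$$

Choose $u\in(\lambda e^\theta,\mu)$. The events
$$\{N_A(0,t]\le ut\ \ \forall t\ge1\},\qquad\{N_S(D,D+t]>ut\ \ \forall t\ge1\}$$
have probabilities bounded below uniformly in $D$. Both are increasing in the order arrival $<$ empty $<$ service. Increasing events of independent variables are positively correlated (Harris's inequality [12]). So, with probability at least $c$, both events hold and $O=1$. The tagged packet is then the last late one in its cycle.

Cycles containing a late packet therefore occur at rate at least $ce^{-\theta D}$. In such a cycle, any policy either drops a packet or serves one late. This proves the lower bound, even under constant monitoring.

Next we show that late packets outside batches occur at rate $o(e^{-\theta D})$ in the queue without drops. They are of two kinds.

- No arrival occurs while the packet's age is in $[D',D]$. Given lateness, this has probability at most $e^{-c\sqrt D}$.
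- The packet arrives after the batch is formed. It then arrives more than $D'$ slots after a packet of the same cycle that is late for the deadline $D'$. It satisfies (15) with $D'$ in place of $D$. By Chernoff's bound, that event has conditional probability at most $Ce^{-ct}$. Summing over $t>D'$ gives a rate of at most $Ce^{-(\theta+c)D'}$.

Let $v$ be the expected minimal batch loss in a cycle, counted as zero if no batch forms. Let $\bar T$ be the mean cycle length without drops. When a batch forms in the queue without drops, any policy holds a suffix of it. That policy has already dropped, in this cycle, at least as many packets as are missing. Thus $\ell^*\ge v/\bar T$.

Dropping delays no remaining packet, so the batch policy loses at most $v+o(e^{-\theta D})$ packets in expectation in each of its own cycles. Its mean cycle length tends to $\bar T$, by dominated convergence. Its loss is therefore $(1+o(1))\ell^*$. ∎

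### B. The case $\lambda=\mu$

**Theorem 4.** *Fix $\lambda=\mu<1/2$. As $D\to\infty$, the optimal loss is $(1+o(1))/D$ under either form of monitoring. It is attained, to this accuracy, by keeping at most $K=\lfloor\lambda D-D^{2/3}\rfloor$ packets.*

*Proof.* Under this policy the stationary queue length is uniform on $\{0,\dots,K\}$, so the drop rate is $\lambda/(K+1)$. A packet is late with probability at most $\mathbf P(\mathrm{Bin}(D,\mu)<K)\le e^{-2D^{1/3}}$.

For the lower bound, take any policy and let $K'=\lceil\lambda D+D^{2/3}\rceil$. If $Q_t>K'$, then either $N_A(t-D,t]>K'$ or the head is expired. An expired head is served late in the next slot with probability $\mu$. So (3) gives $1-o(1)\le(K'+1)\ell_T/\mu$. ∎

## VIII. Comparison with Previous Policies

**Proposition 1.** *Fix $\lambda>\mu$ with $\lambda+\mu<1$, and let $D\to\infty$.*

*(a) The losses of infrequent EDF and of AB-$n$, for each fixed $n$, stay bounded away from zero.*

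*(b) The loss of DPGP is at least $c\rho^{-\mu D-C\sqrt D}$.*

*Proof.* (a) Each of these policies never drops a packet with slack at least $x_0$, for some $x_0$ independent of $D$. For EDF take $x_0=1$. For AB-$n$, choose $x_0$ with $\mathbf P(\mathrm{Bin}(x_0,\mu)\ge n)>1-1/n$. Keeping the $n'\le n$ packets under consideration then yields more than $n'-1$ on-time services in expectation, which dropping cannot match.

Packets therefore reach slack $x_0$ in the queue at rate at least $\lambda-\mu$. If $x_0$ empty slots and then a service follow, that service is late. Hence $\ell\ge(\lambda-\mu)\mu\nu^{x_0}$.

(b) Let the slacks be $1\le x_1<\dots<x_n=D$. The gain from dropping the head is $\mathbf EZ-1$, where $Z$ counts the zeros of the sequence $N_S(0,x_j]-j+1$, $1\le j\le n$. This sequence starts nonnegative and falls by at most one per step.

On $E=\{N_S(0,D]\le n-2\}$ it ends negative, so it has a first zero at some $j<n$. If slot $x_j+1$ is a service, it has a second zero. Since $x_j$ is a stopping time,
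$$\mathbf EZ\ge(1+\mu)\mathbf P(E)-\mathbf P(E^c).$$
This exceeds one when $n\ge\mu D+C\sqrt D$. So DPGP never keeps that many packets, and (3) gives the bound. ∎

For example, take $\lambda=0.3$ and $\mu=0.2$, the values used to test AB-$n$ in [1]. Equation (4) gives $s\approx0.140$. The exponential decay rates of the loss are as follows.

| Policy | Decay rate in $D$ |
|---|---|
| EDF with constant monitoring | at least $\theta\approx0.1054$ |
| Optimum at arrivals, RT, balancing | $\gamma\approx0.0925$ |
| DPGP | at most $\mu\log\rho\approx0.0811$ |
| AB-$n$ with fixed $n$, infrequent EDF | $0$ |

## IX. Conclusion

Pricing each drop by the probability that the queue later empties makes the problem of [1] tractable. It gives a factor two for every deadline. For fixed $\lambda+\mu<1$ and long deadlines, we found the order of the optimal loss and an asymptotically optimal policy at every load. Monitoring only at arrivals changes the order of the loss exactly when the queue is overloaded.

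We have not found the exactly optimal policy for each fixed $D$, or the leading constants in Theorems 2 and 3.

## Appendix A: Proofs of the Estimates

For fixed $p\in(0,1)$ and $0\le t\le1$,
$$\mathbf P(\mathrm{Bin}(v,p)=j)\le C(v+1)^{-1/2}e^{t^2v-t|j-pv|}.\tag{16}$$
To prove this, tilt the binomial by $\pm t$. Hoeffding's lemma bounds the centered moment generating function by $e^{t^2v}$. The tilted parameter stays in a compact subset of $(0,1)$, so the atoms of the tilted binomial are $O((v+1)^{-1/2})$. We use (16) with $t=D^{-1/2}$.

### A. Proof of Lemma 2

Let $F(v,j)=\mathbf P(\mathrm{Bin}(v,\hat\mu)=j)$. Summing over the slot $v+1$ of the $k$th service gives
$$g(k,x)=\mu w\sum_{v\ge x^+}\beta^{v-x}F(v,k-1).$$
For $x\le D$ and $v\ge x^+$,
$$|k-1-\hat\mu v|\ge|k-\hat\mu x|-1-(v-x),\qquad t^2v\le1+t^2(v-x).$$
Also, $\beta e^{t+t^2}$ stays below a constant less than one for large $D$. So (16) gives $g\le\bar g$.

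Now let $cD\le x\le D$ and $|k-\hat\mu x|\le2D^{0.6}$. The ratios
$$\frac{F(v+1,j)}{F(v,j)}=\frac{(1-\hat\mu)(v+1)}{v+1-j},\qquad\frac{F(v,j+1)}{F(v,j)}=\frac{\hat\mu(v-j)}{(1-\hat\mu)(j+1)}$$
are $1+O(D^{-0.4})$ when $(v,j)$ is within $O(\log^2D)$ of $(x,k)$. The first ratio decreases in $v$, which controls the tail of the series. Hence
$$g(k,x)=\frac{\mu w}{1-\beta}F(x,k-1)\big(1+O(D^{-0.4})\big).$$
Both remaining claims follow from this formula and the two ratios. ∎

### B. Proof of Lemma 3

Changing the arrival probability to $\hat\lambda$ gives
$$\mathbf P(A_m=y)=w^{-sm}\beta^{sy}\,\hat{\mathbf P}(A_m=y).$$
Moreover $\hat{\mathbf P}(A_m=y)\le\mathbf P(\mathrm{Bin}(y,\hat\lambda)=m)$. By (16),
$$\mathbf P(A_m=y)\rho^{-m-k}\le Ce^{-\gamma D}e^{-sX}(y+1)^{-1/2}e^{-|\xi|/\sqrt D}.$$
Let $u=X+\log(\bar g/z)$ and $\delta=\min(s,1-s)$. Then
$$e^{-sX}\min(1,e^u)\le(\bar g/z)^se^{-\delta|u|}.$$
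So each summand is at most
$$Cz^{-s}e^{-\gamma D}(y+1)^{-1/2}(x+1)^{-s/2}e^{-\delta\Lambda},\qquad \Lambda=|u|+\frac{|\xi|+|\eta|}{\sqrt D}.$$
We have $|X|\le|u|+|\eta|+C\sqrt D$. Thus (6) gives $|y-y_0|\le C\sqrt D(\Lambda+1)$, and
$$e^{-\delta\Lambda}\le C\exp\Big(-c|u|-c\,\frac{|\eta|+|y-y_0|}{\sqrt D}\Big).$$

For fixed $(y,k)$, the values of $u$ form an arithmetic progression of step $r$, so the sum over $m$ contributes $O(1)$. The sum over $k$ contributes $O(\sqrt D)$. Finally,
$$\sum_{0\le y<D}(y+1)^{-1/2}(D-y+1)^{-s/2}e^{-c|y-y_0|/\sqrt D}=O(D^{-s/2}).$$
This proves the first claim. For noncentral triples, half of the exponent supplies the extra factor $e^{-cD^{0.1}}$. ∎

### C. Proof of Lemma 4

Levels $j>N$ contribute $\mathbf Eh(N)\le Ce^{-\theta D}$. By Lemma 3 with $z=z_0$, the other irregular levels contribute at most $Cz_0^{-s}e^{-cD^{0.1}}B_D$. Both bounds are $O(B_D/D)$.

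Now let $j$ be regular, and put $\varepsilon=D^{-0.4}\log^2D$. All sums below run over the triples in (7).

First, $\rho^jL_{j-1}=w\sum e^Xg(k-1,x)$. We use the ratio estimate of Lemma 2 for central triples, and $g\le\bar g$ for the others. This gives
$$\rho^j(L_j-L_{j-1})=(1-w)Y_j\big(1+O(\varepsilon)\big)+O(Dz_0).\tag{17}$$

Next suppose that $\tau\le\log^2D$, and recall that $S<\tau$. If $S<j$, then
$$Y_{j-S+1}(\omega')=e^J\sum e^Xg(k-S,x-\tau)+\rho^{j-S+1}\varphi(j-S+1,D).$$
The last term is $O(z_0)$, because $(0,0,j)$ is a noncentral triple of (7). For the noncentral terms of the sum, use $\bar g(k-S,x-\tau)\le C\sqrt D\,\bar g(k,x)$ and $e^J\le e^{C\log^2D}$. For the central terms, use Lemma 2. We obtain
$$Y_{j-S+1}(\omega')\,\mathbf 1\{S<j\}=e^JY_j\big(1+O(\varepsilon)\big)+O(\sqrt{z_0}).\tag{18}$$
If $S\ge j$, then $j\le\log^2D$ and no triple of (7) is central. In that case $Y_j\le Dz_0$, and (18) holds with its left side read as zero.

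The function $\psi$ is concave and nondecreasing with $\psi(0)=0$. A relative error $O(\varepsilon)$ in its argument therefore causes a relative error $O(\varepsilon)$ in its value. An additive error $O(\sqrt{z_0})$ changes its value by $O(z_0^{\sigma/2})$. Finally, $\tilde{\mathbf P}(\tau>\log^2D)=o(D^{-2})$. Combining these facts with (11), (17) and (18) gives
$$|\Gamma_j-\Psi(Y_j)|\le C\varepsilon\Psi(Y_j)+o(D^{-2}),$$
which proves the lemma for large $D$. ∎
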